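# Single link clustering with outliers: lower bounds and optimality in Lipschitz distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hazewinkel proved that, among constant depth classification trees, the single link tree is closest to a given finite metric space in Lipschitz distance. We extend this theorem to constant depth trees that may leave $k$ points unclassified. There is a lower bound for all such trees, computable in polynomial time (section 1). Single link clustering meets this bound with no loss after the removal of $O(k\log k\log\log k)$ points, which can be found in polynomial time (section 3). The factor $\log k\log\log k$ needed to meet the bound is best possible up to $O(\log\log\log k)$ (sections 5 and 6). Removing only $k$ points, one gets within an additive $(1+o(1))\log\log k$ of the bound, and this is sharp (section 3). Removing $2k$ points, one can match the best tree with $k$ outliers in time $2^{O(k\log k)}$ times a polynomial (section 4).

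*Mathematics Subject Classification:* 62H30, 54E35, 05C05, 68W25.

*Key words & phrases:* classification tree, single link clustering, Lipschitz distance, ultrametric, chaining, outliers, fractional covering, nested cuts.

## 1. The problem.

A finite metric space $(M,d)$ is to be described by a classification tree, and up to $k$ of its points may be left out. Which points should these be, and how close can the tree then come to $d$? For $k=0$ the answer is the main theorem of [10].

Logarithms are natural unless a base is shown. In statements about algorithms the distances are rational.

### 1.1. Lipschitz distance and single link clustering

The trees considered are the constant depth standard classification trees of [10]. The metrics they induce are the ultrametrics, and we identify a tree with its ultrametric $u$. Its *Lipschitz distance* from $d$ is
$$\delta_L(d,u)=\log\Big(\max_{x\ne y}\frac{d(x,y)}{u(x,y)}\cdot\max_{x\ne y}\frac{u(x,y)}{d(x,y)}\Big).$$

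A *path* is a sequence $x_0,\dots,x_m$ of distinct points, $m\ge1$. Its *step length* is $\max_i d(x_{i-1},x_i)$. Let $\operatorname{sas}(x,y)$ be the least step length of a path from $x$ to $y$. This is the ultrametric of single link clustering. Put
$$\operatorname{dsq}(M)=\max_{x\neq y}\frac{d(x,y)}{\operatorname{sas}(x,y)},$$
with the value 1 if $|M|\le1$.

**1.1.1. Theorem** (Hazewinkel, [10, 8.3.4 and 8.4.1]). *Every ultrametric $u$ on $M$ has $\delta_L(d,u)\ge\log\operatorname{dsq}(M)$. Equality holds for single link clustering.*

Hence the least Lipschitz distance of a tree that omits at most $k$ points is
$$\delta_k(M)=\min_{|K|\le k}\log\operatorname{dsq}(M\setminus K).$$

### 1.2. Chains and a universal lower bound

For $c\ge1$, call a path of step length $r$ a *$c$-chain* if its ends are more than $cr$ apart. Then $\operatorname{dsq}(M\setminus K)\le c$ if and only if $K$ meets every $c$-chain. Let $\tau_c$ be the least size of such a set $K$.

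A *fractional cover* is a nonnegative weight function on $M$ that gives every $c$-chain weight at least 1. Let $\nu_c$ be the least total weight of a fractional cover. By duality it is also the largest fractional packing of $c$-chains. Either $\nu_c=0$ or $\nu_c\ge1$. Define
$$\operatorname{dsq}_k(M)=\min\{c\ge1:\nu_c\le k\}.$$
In particular $\operatorname{dsq}_0=\operatorname{dsq}$.

**1.2.1. Proposition.** *We have $\delta_k(M)\ge\log\operatorname{dsq}_k(M)$, and $\operatorname{dsq}_k(M)$ is computable in polynomial time.*

*Proof.* The inequality follows from $\nu_c\le\tau_c$. The family of $c$-chains changes only at quotients of two distances, so only these values of $c$ need be tried. A $c$-chain of weight less than 1, if there is one, is found by shortest path computations in the graphs $\{xy:d(x,y)\le r\}$. So the ellipsoid method gives $\nu_c$ and an optimal cover. ∎

### 1.3. The results

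For $w\ge1$ put $\lambda(w)=4\log(4w)\,\log\log_2(4w)$.

**1.3.1. Theorem.** *Let $M$ be a finite metric space and $k\ge1$ an integer. One can find a set $K$, with single link clustering of $M\setminus K$ at Lipschitz distance $\delta$ from $d$, in each of the following ways.*

*(a) In polynomial time, with $|K|\le k\lambda(k)$ and $\delta\le\log\operatorname{dsq}_k(M)\le\delta_k(M)$.*

*(b) In polynomial time, with $|K|\le k$ and $\delta\le\log\operatorname{dsq}_k(M)+\log(3\lceil\lambda(k)\rceil)$.*

*(c) In time $2^{O(k\log k)}$ times a polynomial, with $|K|\le2k$ and $\delta\le\delta_k(M)$.*

**1.3.2. Theorem.** *There is an absolute constant $\gamma'>0$ with the following property. For every $c>1$ there are arbitrarily large $k$ and finite metric spaces $M$ with $\operatorname{dsq}_k(M)\le c$, such that every constant depth tree within Lipschitz distance $\log c$ omits at least*
$$\gamma'\,k\,\frac{\log k\,\log\log k}{\log\log\log k}$$
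*points of $M$.*

Thus the number of points needed to meet the lower bound 1.2.1 is determined up to a factor $O(\log\log\log k)$. Theorem 1.3.2 concerns that bound. It is not a statement about computational hardness.

## 2. The motivation, and earlier work.

The weakness of single link clustering stressed in [10, sections 6.2 and 7.1] is chaining: a few stray objects can join distant clusters. Theorem 1.1.1 shows that no other constant depth tree on the same points has a smaller Lipschitz distance. Any improvement must therefore come from setting objects aside.

Embeddings with outliers were introduced by Sidiropoulos, Wang and Wang [15]. For $c=1$ they approximate $\tau_c$ within a factor 3, which Fan [7] improved to $5/2$. That case is special because only triples of points matter. If additive error $\varepsilon$ is attainable with $k$ outliers, the algorithm of [15] removes $3k$ points and has error $O(\varepsilon\log|M|)$. Multiplicative distortion is listed there as a direction for further work. Theorem 1.3.1(a) removes more points than these algorithms, but it applies to every $c$ and loses no accuracy. It also has an additive version (4.3).

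Chawla, Filtser, Sheridan and Trachtenberg [3] treat the related problem for *random* trees and expected distortion. They remove $O(\varepsilon^{-1}k\log k)$ points and lose a factor $32+\varepsilon$ in distortion. This does not bound the distortion of a single tree.

The algorithms below adapt known techniques. Section 3 uses the region growing argument of Seymour [14], with his potential function. It was applied to ultrametrics, with costs on pairs of points, in [1, 5]. Section 4 uses iterative compression [13] and important separators [4, 12], taken from both sides as in [11].

The principal new argument is the proof of Theorem 1.3.2. Breaking all chains means solving cut problems in a nested family of graphs with one set of vertices. For a single graph, region growing [9] loses only a logarithm against the fractional optimum. Theorem 1.3.2 shows that nested families lose more, in fact nearly all of the extra factor in Seymour's argument.

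## 3. Meeting the lower bound.

### 3.1. The largest scale

Suppose that $S\subseteq M$ contains a $c$-chain. Take one whose step length $r$ is largest, and let $s,t$ be its ends. Let $G_S$ be the graph on $S$ joining points at distance at most $r$. These data can be found in polynomial time, and they have three properties:

- Every $c$-chain in $S$ is a path of $G_S$.
- The points $s,t$ are connected in $G_S$, and every path of $G_S$ between them is a $c$-chain.
- If $S'\subseteq S$ also contains a $c$-chain, then $G_{S'}$ is a subgraph of $G_S$.

### 3.2. Rounding a fractional cover

**3.2.1. Theorem.** *If $\nu_c\ge1$, a set of at most $\nu_c\lambda(\nu_c)$ points meeting all $c$-chains can be found in polynomial time.*

*Proof.* Let $z$ be an optimal fractional cover and $\beta=4\log\log_2(4\nu_c)$. Put $\psi(w)=\beta w\log(4w)$ for $w\ge1/4$, and $\psi(w)=0$ otherwise. We show by induction on $|S|$ that the $c$-chains in $S$ can be met by at most $\psi(z(S))$ points.

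We may suppose that $S$ contains a $c$-chain, so that $w=z(S)\ge1$. Let $b(v)$ be the least weight of a route from $s$ to $v$ in $G_S$, ends included. Thus $b(s)=z(s)$, and $b(v)=\infty$ if there is no route. For $0\le\rho<1$, partition $S$ into
$$A_\rho=\{v:b(v)\le\rho\},\qquad K_\rho=\{v:b(v)-z(v)\le\rho<b(v)\},\qquad B_\rho=\{v:\rho<b(v)-z(v)\}.$$
No edge joins $A_\rho$ to $B_\rho$. Also $s\notin B_\rho$, and $t\notin A_\rho$ because $b(t)\ge1$. Hence $K_\rho\ne\emptyset$. Every $c$-chain in $S$ that avoids $K_\rho$ lies in $A_\rho$ or in $B_\rho$.

Put $V(\rho)=\int_0^\rho|K_u|\,du$. Then $z(A_\rho)\le V(\rho)$ and $z(B_\rho)\le w-V(\rho)$. Since $|K_u|\ge1$, the number $m=\min(V,w-V)$ lies in $[1/4,w/2]$ for $\rho\in[1/4,3/4]$. Substitution gives
$$\int_{1/4}^{3/4}\frac{|K_\rho|\,d\rho}{m\log(w/m)}\le2\int_{1/4}^{w/2}\frac{dm}{m\log(w/m)}=2\log\log_2(4w)\le\frac\beta2 .$$
So some $\rho$ has $|K_\rho|\le\beta m\log(w/m)$. For this $\rho$,
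$$|K_\rho|+\psi(z(A_\rho))+\psi(z(B_\rho))\le\psi(w)-\beta(w-m)\log\frac w{w-m}\le\psi(w)-\frac\beta8 .$$
This completes the induction.

There are $O(|S|)$ different partitions to try, and the margin $\beta/8$ allows them to be compared with bounded precision. Each split removes a point, so there are at most $|M|$ splits. ∎

Taking $c=\operatorname{dsq}_k(M)$ proves Theorem 1.3.1(a).

### 3.3. Removing only $k$ points

*Proof of Theorem 1.3.1(b).* Let $c=\operatorname{dsq}_k(M)$ and $p=\lceil\lambda(k)\rceil$. Consider a $3pc$-chain of step length $r$. Follow it to the first point more than $cr$ from its start. This piece is a $c$-chain, and the next point is within $(c+2)r$ of the start. Begin again at that next point.

Since $p(c+2)\le3pc$, we obtain $p$ disjoint $c$-chains. Hence $\nu_{3pc}\le\nu_c/p\le k/p$. By 3.2.1 we can find at most $(k/p)\lambda(k)\le k$ points meeting all $3pc$-chains. ∎

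### 3.4. An example

We use the following case of a theorem of Erdős and Sachs [6].

(3.4.1) *For every $g\ge3$ there is a connected 11-regular graph of girth at least $g$ with at most $10^g$ vertices.*

Give such a graph, with $n$ vertices, its path metric, and let $k=\lfloor n/4\rfloor$. Every 5-chain has at least 7 points. So $\nu_5\le n/7\le k$ and $\operatorname{dsq}_k\le5$.

After any $k$ vertices are removed, more than $n$ edges remain, and hence a cycle. By the girth condition two points of this cycle are at distance at least $(g-1)/2$. They are joined by a path of step length 1. Therefore
$$\delta_k\ge\log\operatorname{dsq}_k+\log\log k-O(1).$$
So the additive term $(1+o(1))\log\log k$ in 1.3.1(b) is sharp.

## 4. Removing $2k$ points.

### 4.1. Important separators

Let $a,b$ be nonadjacent vertices of a graph $G$. A *separator* is a set of other vertices meeting every path from $a$ to $b$. We use the following result [4, 12].

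(4.1.1) *In time $4^j$ times a polynomial one can list at most $4^j$ separators of size at most $j$ with the following property. For every separator $Y$ of size at most $j$, there is a listed $X$ such that the component of $a$ in $G-X$ contains the component of $a$ in $G-Y$.*

### 4.2. The search

*Proof of Theorem 1.3.1(c).* We describe a search which only outputs sets of at most $2k$ points meeting all $c$-chains, and which succeeds if $\tau_c\le k$. It then suffices to try the quotients of distances $c\ge1$ in increasing order.

By adding the points of $M$ one at a time, we may assume that a set $W$ of at most $2k+1$ points meeting all $c$-chains is known. Start with $S=M$ and $k'=k$. While $S$ contains a $c$-chain, take $G_S,s,t$ from 3.1 and branch as follows.

1. Choose $j$ with $1\le j\le k'$, and choose $W_0\subseteq W\cap S$.
2. Form $G$ from $G_S$ by adding a vertex $a$ adjacent to $W_0\cup\{s\}$, and a vertex $b$ adjacent to $t$ and to $(W\cap S)\setminus(W_0\cup\{s\})$.
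3. Choose $X$ from the list (4.1.1), and $X'$ from the list with $a$ and $b$ interchanged. Discard $X\cup X'$.
4. Replace $k'$ by $k'-j$. Replace $S$ by the union of the components of $G_S-(X\cup X')$ that meet $W$.

Every $c$-chain meets $W$. So, by 3.1, every $c$-chain avoiding the discarded points stays inside $S$. At most $2k$ points are discarded. A branch that reaches a set $S$ without $c$-chains therefore gives a valid output.

Suppose $K^*$ meets all $c$-chains and $|K^*|\le k$. We exhibit a branch on which $|K^*\cap S|\le k'$ throughout. Let $W_0$ be the part of $W$ in the component of $s$ in $G_S-K^*$, with $W_0=\emptyset$ if $s\in K^*$. By 3.1, $K^*\cap S$ is a separator of $G$. Let $Y$ be a minimal separator inside it. Then $j=|Y|\ge1$. Choose $X$ and $X'$ for this $Y$ as in (4.1.1).

By minimality each $y\in Y$ has a neighbour in the component of $a$ in $G-Y$. So $y$ is not in the component of $b$ in $G-X$. Likewise it is not in the component of $a$ in $G-X'$. Every point of $W\cap S$ is adjacent to $a$ or $b$, so $y$ is not in the new $S$. Thus $|K^*\cap S|$ drops by at least $j$, and the branch succeeds.

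Along this branch the graphs $G_S-K^*$ decrease, so any two of the sets $W_0$ are nested or disjoint. They are therefore intervals in some ordering of $W$. It is enough to try all orderings and to allow only intervals for $W_0$. This leaves $(2k+1)!\,(2k+2)^{2k}\,2^{O(k)}$ branches. ∎

### 4.3. Other measures of error

Let $\ell\le h$ be prescribed bounds on pairs of distinct points, with $h>0$. Call a path a chain if $\ell(x_0,x_m)>\max_ih(x_{i-1},x_i)$. A subset carries an ultrametric between $\ell$ and $h$ exactly when it contains no chain [8].

Sections 3.1, 3.2 and 4.2 apply unchanged, with step lengths measured by $h$. Take $\ell=d-\varepsilon$ and $h=d+\varepsilon$. If additive error $\varepsilon$ is attainable with $k$ outliers, the same error is then obtained with $k\lambda(k)$ outliers in polynomial time, and with $2k$ outliers in the time of 1.3.1(c).

## 5. Causal labellings of a cube.

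This section proves the isoperimetric inequality behind Theorem 1.3.2. Informally, if labels on $L$ scales must be decided in a prescribed order, then the boundary needed grows linearly with $L$. The quantity estimated, total variation plus an $L^1$ penalty, is of a familiar kind [2].

### 5.1. Definitions and statement

Fix an integer $L\ge10$ and put $N=L^{16}$. For $0\le\ell\le L$, let $\mathcal T_\ell$ be the ordered complete $N$-ary tree with $\ell$ levels; $\mathcal T_0$ is empty. A node $I$ at depth $j\ge0$ has weight $\omega_I=N^{-j}$. A leaf counts as lying below itself.

Let $\Omega_\ell=[0,1]^{\mathcal T_\ell}$, with the uniform measure. For a Lipschitz function $f$ on $\Omega_\ell$ put, almost everywhere,
$$\|\nabla f\|=\max_{\mathcal A}\sum_{I\in\mathcal A}\omega_I\Big|\frac{\partial f}{\partial x_I}\Big|,$$
where $\mathcal A$ runs over the antichains of $\mathcal T_\ell$.

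A *label* is an element $q\in\{\pm1\}^{\mathcal T_\ell}$. Its *score* at $x$ is
$$\operatorname{sc}(q,x)=\sum_I\omega_Iq_I(2x_I-1)\in[-\ell,\ell].$$

A Borel map $P$ from $\Omega_\ell$ to labels is *causal* if $P_I$ does not depend on $x_{I'}$ whenever all leaves below $I'$ come after all leaves below $I$. A *soft labelling* is a family $(g_q)$ of nonnegative Lipschitz functions with $\sum_qg_q\le1$. Write $g_P$ for $x\mapsto g_{P(x)}(x)$, and $\operatorname{sc}(P)$ for $x\mapsto\operatorname{sc}(P(x),x)$.

**5.1.1. Theorem.** *There is an absolute constant $\gamma\in(0,1/2]$ such that, for $0\le\ell\le L$, every causal $P$ and every soft labelling $g$ on $\Omega_\ell$ satisfy*
$$\mathbb E\Big[\sum_q\|\nabla g_q\|+\ell L^6(1-g_P)\Big]\ge\gamma\,\mathbb E\operatorname{sc}(P)-\frac\ell L .$$

The proof is by induction on $\ell$ and occupies 5.2–5.6. The case $\ell=0$ is trivial. Pointwise inequalities hold almost everywhere. Implied constants are absolute and do not depend on $\gamma\le1/2$, which is chosen at the end.

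### 5.2. The slack in the induction hypothesis

Write a point of $\Omega_\ell$ as $(x,y)$, where $x\in[0,1]$ is the root coordinate and $y=(y_1,\dots,y_N)\in\Omega_{\ell-1}^N$. Write labels correspondingly as $q=(q_0,q_1,\dots,q_N)$. For $i\ge1$, the component $P_i$ depends only on $(x,y_{\le i})$ and is causal as a function of $y_i$. With $\nabla_i$ the gradient in $y_i$,
$$\|\nabla f\|=\max\Big(|\partial_xf|,\ \frac1N\sum_i\|\nabla_if\|\Big).$$

Put
$$\mu=(\ell-1)L^6,\qquad R=1-g_P,\qquad A=\sum_q\|\nabla g_q\|,\qquad A_i=\sum_q\|\nabla_ig_q\|,$$
$$v_i(x,y_{<i})=\gamma\,\mathbb E_{y_i}\operatorname{sc}(P_i,y_i)-\frac{\ell-1}L .$$
Then $|v_i|\le L$. For fixed $(x,y_{<i})$, the induction hypothesis says that every soft labelling $F$ on $\Omega_{\ell-1}$ satisfies
$$\mathbb E_{y_i}\Big[\sum_\alpha\|\nabla F_\alpha\|+\mu(1-F_{P_i})\Big]\ge v_i.\tag{5.2.1}$$
Taking $F_\alpha=\mathbb E_{y_{>i}}\sum_{q_i=\alpha}g_q$ shows that
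$$w_i:=\mathbb E[A_i+\mu R\mid x,y_{<i}]-v_i\ge0 .$$
Also $\mathbb E[A_i\mid x,y_{<i}]\le w_i+L$. Define the slack
$$H=\Big(A-\frac1N\sum_iA_i\Big)+\frac1N\sum_iw_i ,$$
a sum of two nonnegative terms. The inequality to be proved is equivalent to
$$\mathbb EH+L^6\,\mathbb ER\ge\gamma\,\mathbb E[P_0(2x-1)]-\frac1L.\tag{5.2.2}$$
We may suppose that its left side is less than 1. Then
$$\mathbb ER\le L^{-6},\qquad \mathbb EA\le\mathbb EH+L\le2L.\tag{5.2.3}$$

### 5.3. Windows

Divide $[0,1]$ into $L^3$ equal intervals. A *window* $J$ is the union of two consecutive ones, and has length $t=2L^{-3}$. Fix $J$. A bar denotes the average over $x\in J$.

Put $f=\sum_qq_0g_q$. Let $h(y)$ be half the difference between the averages of $f(\cdot,y)$ over the right and left halves of $J$. Then
$$|h|\le\min(1,t\bar A).\tag{5.3.1}$$
Our aim is to bound $|\mathbb Eh|$ in terms of the slack.

Let $\kappa=L^{-2}$. Call $i\ge1$ *steady* at $y$ if $P_i(x,y)$ takes one value for a proportion at least $1-\kappa$ of $x\in J$. Let $Z_i$ be the set of $y$ for which $i$ is the first unsteady index. The sets $Z_i$ are disjoint, and $Z_i$ is determined by $y_{\le i}$. Put
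$$Z=\bigcup_iZ_i,\qquad B=\{y:\bar R>\kappa/4\}.$$

Let $y\in Z\setminus B$. Then $R\le1/4$ on a proportion at least $1-\kappa$ of $J$. So two points of $J$ with $R\le1/4$ have different labels. Between them some $g_q$ changes by at least $1/2$. Consequently
$$2t\bar A\ge1\ \text{ on }Z\setminus B,\qquad \Pr B\le4L^2\,\mathbb E\bar R,\qquad \Pr Z\le\Pr B+2t\,\mathbb E\bar A.\tag{5.3.2}$$

### 5.4. Gradient outside the unsteady sets

Define
$$U=1_{B^c}\Big(\bar A-\frac1N\sum_i1_{Z_i}\bar A_i\Big)\ge0 .$$

**5.4.1. Lemma.** $\displaystyle\mathbb EU\le\mathbb E\bar H+5L\kappa+\frac{\mu+L}N+L\Pr Z.$

*Proof.* Fix $i$, and fix $y_{<i}$ for which all earlier indices are steady. Put $\zeta_i=\Pr(Z_i\mid y_{<i})$. For the moment fix $y_{>i}$ too, and define functions of $y_i$ by
$$m_\alpha=\sum_{q_i=\alpha}\bar g_q,\qquad \tilde m_\alpha=\min\Big(1,\frac{(m_\alpha-2\kappa)_+}{1-4\kappa}\Big).$$
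The family $\tilde m$ is a soft labelling. This is clear where at most one term is positive. Elsewhere the numerators sum to at most $1-4\kappa$.

Let $P^*(y_i)$ be the coordinatewise majority of $P_i(x,y)$ over $x\in J$, with ties resolved as $+1$. It is causal. Outside $Z_i$ it is the steady value, so there
$$m_{P^*}\ge1-\kappa-\bar R,\qquad 1-\tilde m_{P^*}\le\frac{\bar R}{1-4\kappa}.$$
Outside $Z_i\cup B$ we have $m_{P^*}>1-2\kappa$, so $\tilde m$ is locally constant at such points. Everywhere, $\sum_\alpha\|\nabla\tilde m_\alpha\|\le\bar A_i/(1-4\kappa)$. Finally, $P^*\ne P_i$ on a proportion at most $\kappa+\zeta_i$ of the pairs $(x,y_i)$.

The induction hypothesis for $P^*$ and $\tilde m$ therefore gives
$$\frac{\mathbb E_{y_i}[1_{Z_i\cup B}\bar A_i+\mu\bar R]}{1-4\kappa}+\mu\zeta_i\ge\bar v_i-L(\kappa+\zeta_i).$$
Multiply by $1-4\kappa$, average over $y_{>i}$, and subtract from $\mathbb E[\bar A_i+\mu\bar R\mid y_{<i}]=\bar v_i+\bar w_i$. This yields
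$$\mathbb E[1_{(Z_i\cup B)^c}\bar A_i\mid y_{<i}]\le\bar w_i+5L\kappa+(\mu+L)\zeta_i .$$

If instead some earlier index is unsteady, the left side is at most $\bar w_i+L$. That case has probability at most $\Pr Z$. Now average over $y_{<i}$ and $i$, using $\sum_i\Pr Z_i\le1$ and
$$U\le\Big(\bar A-\frac1N\sum_i\bar A_i\Big)+\frac1N\sum_i1_{(Z_i\cup B)^c}\bar A_i .\qquad∎$$

Outside $B$, the function $\bar A$ equals $U$ on $Z^c$ and $U+\bar A_i/N$ on $Z_i$. So (5.3.1) gives
$$\mathbb E[1_{Z^c}|h|]\le\Pr B+t\,\mathbb EU.\tag{5.4.2}$$
Similarly (5.3.2) gives, for any functions $\theta_i(y)\in[0,1]$,
$$\sum_i\mathbb E[1_{Z_i}\theta_i]\le\Pr B+2t\,\mathbb EU+\frac{2t}N\sum_i\mathbb E[\theta_i\bar A_i].\tag{5.4.3}$$

### 5.5. A martingale

For $\sigma=\pm1$ put
$$p_i^\sigma=\mathbb E\Big[\sum_{q_0=\sigma}g_q\Bigm|x,y_{\le i}\Big],\qquad R_i=\mathbb E[R\mid x,y_{\le i}],\qquad h_i=\mathbb E[h\mid y_{\le i}].$$
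For a given $i\ge1$ put also
$$F_{\alpha\sigma}=\mathbb E\Big[\sum_{q_i=\alpha,\ q_0=\sigma}g_q\Bigm|x,y_{\le i}\Big],\qquad e_i=\sum_{\alpha,\sigma}(F_{\alpha\sigma}-p_{i-1}^\sigma)_+\in[0,1].$$

**5.5.1. Lemma.**

(i) $\sum_i\mathbb E\bar e_i\le\sqrt N$.

(ii) $|h_i|\le|h_{i-1}|+2\bar e_i+3\bar R_i$.

(iii) $\mathbb E[\bar e_i\bar A_i]\le2\,\mathbb E\bar w_i+2\mu\,\mathbb E\bar e_i$.

*Proof.* Write $\Delta_i^\sigma=p_i^\sigma-p_{i-1}^\sigma$.

(i) Since $\sum_\alpha F_{\alpha\sigma}=p_i^\sigma$, we have $e_i\le\sum_\sigma(\Delta_i^\sigma)_+$. For fixed $x$ and $\sigma$, the $p_i^\sigma$ form a martingale with values in $[0,1]$. Hence $\sum_i\mathbb E_y(\Delta_i^\sigma)^2\le1/4$. Apply the Cauchy–Schwarz inequality.

(ii) Since $P_i$ is determined by $(x,y_{\le i})$, we have $\sum_\sigma F_{P_i\sigma}\ge1-R_i$. The nonnegative numbers $p_i^\sigma-F_{P_i\sigma}$ therefore have sum at most $R_i$. It follows that
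$$\sum_\sigma(\Delta_i^\sigma)_+\le e_i+R_i,\qquad -\sum_\sigma\Delta_i^\sigma\le R_i .$$
So $\sum_\sigma|\Delta_i^\sigma|\le2e_i+3R_i$. The difference $h_i-h_{i-1}$ is an average over $J$ of $\pm(\Delta_i^{+}-\Delta_i^{-})$, which proves (ii).

(iii) Fix $(x,y_{<i})$, so that $p_{i-1}^\sigma$ is constant. Write $A_i'=\mathbb E[A_i\mid x,y_{\le i}]$. The soft labelling $F'_\alpha=\sum_\sigma\min(F_{\alpha\sigma},p_{i-1}^\sigma)$ satisfies
$$\sum_\alpha\|\nabla_iF'_\alpha\|+\|\nabla_ie_i\|\le\sum_{\alpha,\sigma}\|\nabla_iF_{\alpha\sigma}\|\le A_i',\qquad 1-F'_{P_i}\le R_i+e_i .$$
By (5.2.1),
$$\mathbb E_{y_i}\|\nabla_ie_i\|\le w_i+\mu\,\mathbb E_{y_i}e_i.\tag{5.5.2}$$
The soft labelling $F''_\alpha=(1-\bar e_i)\sum_\sigma F_{\alpha\sigma}$ satisfies
$$\sum_\alpha\|\nabla_iF''_\alpha\|\le(1-\bar e_i)A_i'+\|\nabla_i\bar e_i\|,\qquad 1-F''_{P_i}\le R_i+\bar e_i .$$
By (5.2.1) again,
$$\mathbb E_{y_i}[\bar e_iA_i']\le w_i+\mathbb E_{y_i}\big[\|\nabla_i\bar e_i\|+\mu\bar e_i\big].$$
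Average this and (5.5.2) over $x\in J$ and $y_{<i}$. Since $\|\nabla_i\bar e_i\|$ is at most the window average of $\|\nabla_ie_i\|$, (iii) follows. ∎

### 5.6. End of the proof

The function $h_{i-1}$ depends only on $y_{<i}$. So (5.3.1) gives
$$\mathbb E[|h_{i-1}|\bar A_i]\le\mathbb E[|h_{i-1}|(\bar w_i+L)]\le\mathbb E\bar w_i+Lt\,\mathbb E\bar A .$$
The set $Z_i$ depends only on $y_{\le i}$, so
$$|\mathbb Eh|\le\mathbb E[1_{Z^c}|h|]+\sum_i\mathbb E[1_{Z_i}|h_i|].$$
Apply (5.4.2), Lemma 5.5.1, and (5.4.3) with $\theta_i=|h_{i-1}|$ and with $\theta_i=\bar e_i$. The result is
$$|\mathbb Eh|\le4\Pr B+7t\,\mathbb EU+10t\,\mathbb E\bar H+2Lt^2\,\mathbb E\bar A+\frac{8t\mu}{\sqrt N}+3\,\mathbb E\bar R .$$
Insert (5.3.2) and Lemma 5.4.1, and recall that $\mu\le L^7$ and $\sqrt N=L^8$. This gives
$$|\mathbb Eh|=t\cdot O\big(\mathbb E\bar H+L^{-1}+L^{-2}\,\mathbb E\bar A+L^5\,\mathbb E\bar R\big).$$

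Almost every $x$ lies in at most two windows. By (5.2.3), the sum of $|\mathbb Eh|$ over all windows is $O(\mathbb EH+1/L)$. So the averages of $\mathbb E_yf$ over the $L^3$ intervals differ from one another by $O(\mathbb EH+1/L)$.

The function $2x-1$ has mean zero and varies by $2L^{-3}$ on each interval. Also $|P_0-f|\le2R$. Therefore
$$\mathbb E[P_0(2x-1)]\le C\,(\mathbb EH+1/L)$$
for an absolute constant $C\ge2$. With $\gamma=1/C$ this proves (5.2.2), and with it Theorem 5.1.1. ∎

## 6. Spaces in which many points must be removed.

### 6.1. From nested graphs to a metric

Let $G_1\supseteq\dots\supseteq G_T$ be graphs on a finite set $V$. For each $t$, let $\mathcal F_t$ be a set of pairs of distinct vertices. A path of $G_t$ whose ends form a pair in $\mathcal F_t$ is called *forbidden*.

**6.1.1. Lemma.** *For every $c>1$ there is a finite metric space in which $\tau_c$ is the least size of a set meeting all forbidden paths, and $\nu_c$ is the least weight of a fractional cover of them.*

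*Proof.* Choose $1<r_T<\dots<r_1<r_0=\min(c,1+1/c)$. Give an edge of $G_1$ the length $r_t$, where $t$ is the last index with that edge in $G_t$. Attach to each $v\in V$ a tail of $\lceil c\rceil$ edges of length 1, ending in a vertex $v'$.

Let $d$ be the minimum of $c$ and the distance in this network, with the following exception. If $\{u,v\}\in\mathcal F_t$ and $t$ is the first such index, put $d(u',v')=cr_{t-1}$.

The exceptional distances have been raised from $c$ to at most $c+1$. Any third point is at distance at least $c$ from one of $u',v'$, and at least 1 from the other. So $d$ is a metric.

The ends of a $c$-chain are more than $c$ apart. So they form an exceptional pair, at some distance $cr_{t-1}$. The steps are then shorter than $r_{t-1}\le\min(c,2)$, so each is an edge of $G_t$ or of a tail. Thus the chain is a forbidden path extended by its two tails. Conversely, every such extension is a $c$-chain. Finally, any weight on the tail at $v$ can be moved to $v$ without harm. ∎

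### 6.2. The construction

Take $L$ large. Use the tree $\mathcal T_L$ of 5.1, with its leaves numbered $1,\dots,T$ in order. Put
$$a=L^7,\qquad \Lambda=N^L,\qquad D=\Lambda a/4 .$$
For each node $I$ take a graph $X_I$ as in (3.4.1) with $g=\Lambda\omega_I\ge N$. Regard its edges as segments of length $a_I=a/\omega_I$. Every cycle of $X_I$ then has length at least $4D$, and $3a_I\le D$.

Give $X=\prod_IX_I$ the uniform probability measure and the pseudometrics
$$\rho_t(z,z')=\max_{s\le t}\ \sum_{I\text{ above }s}\operatorname{dist}(z_I,z_I'),\qquad t=1,\dots,T.$$
Here the sum is over the $L$ nodes from the root to the leaf $s$. These pseudometrics increase with $t$.

Cut all edges into closed pieces of length $1/L$. A *box* is a product of such pieces, one from each $X_I$. The boxes have equal measure and $\rho_T$-diameter at most 1. Let $V$ be the set of boxes and $n=|V|$. The graph $X_I$ has at most $6La_I10^{\Lambda\omega_I}\le100^{\Lambda\omega_I}$ pieces. Since $\sum_I\omega_I=L$,
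$$\log n\le5L\Lambda.\tag{6.2.1}$$

Two boxes are adjacent in $G_t$ if their $\rho_t$-distance is at most 2. They form a pair in $\mathcal F_t$ if they contain points at $\rho_t$-distance at least $LD/20$. Let $M$ be the metric space given by Lemma 6.1.1.

A forbidden path of $m$ boxes has $3m\ge LD/20$. So the constant weight $60/(LD)$ is a fractional cover, and
$$\nu_c\le\frac{60\,n}{LD}.\tag{6.2.2}$$

### 6.3. Sets meeting all forbidden paths

**6.3.1. Lemma.** *If $L\ge20/\gamma$, then $\tau_c\ge\gamma Ln/(80a)$.*

*Proof.* Let $K\subseteq V$ meet all forbidden paths, and put $\eta=|K|/n$. We may suppose $\eta\le1/20$, since otherwise the bound already holds. Let $Y$ be the union of the boxes outside $K$.

*Base points.* For every $t$ and every component of $G_t-K$, choose a base point in one of its boxes. If $\rho_t(z,Y)<1$, the boxes outside $K$ at $\rho_t$-distance less than 1 from $z$ are mutually adjacent in $G_t$. Let $b_t(z)$ be the base point of their component. For all other $z$, let $b_t(z)$ be one fixed point.

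Then $b_t(z)$ depends only on the coordinates $z_I$ with $I$ above some leaf $s\le t$. It is locally constant where $\rho_T(z,Y)<1$.

For $z\in Y$ we have $\rho_t(z,b_t(z))<LD/20$, because $G_t-K$ connects no pair in $\mathcal F_t$. So the probabilities
$$\pi_{I,t}=\Pr[\operatorname{dist}(z_I,b_t(z)_I)\ge D]$$
satisfy $\sum_{I\text{ above }t}\pi_{I,t}\le L/20+\eta L\le L/10$.

For each $I$ choose a leaf $t(I)$ below it that minimizes $\pi_{I,t}$. Write $\pi_I$ for the minimum, and put $o_I(z)=b_{t(I)}(z)_I$. A proportion $\omega_I$ of the leaves lies below $I$, so averaging over $t$ gives
$$\sum_I\omega_I\pi_I\le L/10.\tag{6.3.2}$$

*A causal labelling.* Independently for each $I$, choose a uniformly random directed path $v_0v_1v_2v_3$ of three edges in $X_I$. For $x\in\Omega_L$, let $z(x)_I$ be the point a fraction $x_I$ of the way along this path. When the paths and $x$ are random, $z=z(x)$ is uniform on $X$.

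Put $P_I(x)=1$ if $o_I(z)$ is closer to $v_3$ than to $v_0$, and $P_I(x)=-1$ otherwise. For each choice of paths, $P$ is causal.

Condition on $z$, on a value $x_I<1/3$, and on $v_0,v_1$. Suppose that $\operatorname{dist}(z_I,o_I)<D$, and fix a shortest route from $o_I$ to $v_1$. The vertex $v_2$ is still uniform among ten neighbours of $v_1$. So with probability at least $9/10$ the route continues through $v_2$ to $v_3$ without backtracking. The continued route has length less than $D+3a_I\le2D$. It is therefore shortest, since cycles have length at least $4D$. In that case
$$\operatorname{dist}(o_I,v_3)=\operatorname{dist}(o_I,v_1)+2a_I>\operatorname{dist}(o_I,v_0),$$
and $P_I=-1$. The case $x_I>2/3$ is symmetric.

The integral of $|2x-1|$ is $4/9$ over the outer thirds of $[0,1]$, and $1/18$ over the middle third. Hence
$$\mathbb E[P_I(2x_I-1)]\ge\frac8{10}\cdot\frac49-\frac1{18}-2\pi_I=\frac3{10}-2\pi_I .$$
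By (6.3.2), $\mathbb E\operatorname{sc}(P)\ge L/10$, where the expectation includes the paths.

*A soft labelling.* Fix the paths and put
$$u(x)=\big(1-\rho_T(z(x),Y)\big)_+,\qquad g_q=u\cdot1_{\{P=q\}}.$$
Since $P$ is locally constant where $u>0$, each $g_q$ is Lipschitz, and $\sum_q\|\nabla g_q\|=\|\nabla u\|$ almost everywhere.

Changing the coordinates $x_I$ of an antichain by $\pm\omega_I\varepsilon$ moves $z(x)$ by at most $3a\varepsilon$ in $\rho_T$. So $\|\nabla u\|\le3a$. Where $z(x)\in Y$ we have $g_P=u=1$, and $\nabla u=0$ almost everywhere.

Apply Theorem 5.1.1 with $\ell=L$, and average over the paths:
$$(3a+L^7)\,\eta\ge\frac{\gamma L}{10}-1\ge\frac{\gamma L}{20}.$$
Since $L^7=a$, the lemma follows. ∎

### 6.4. Proof of Theorem 1.3.2

By Lemma 6.3.1, (6.2.2) and (6.2.1),
$$\frac{\tau_c}{\nu_c}\ge\frac{\gamma L^2\Lambda}{19200}\ge\frac{\gamma}{96000}\,L\log n .$$
This tends to infinity with $L$, so $\nu_c\to\infty$ by Theorem 3.2.1.

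Put $k=\lceil\nu_c\rceil\le n$. Then $\operatorname{dsq}_k(M)\le c$ and $\nu_c\ge k/2$. By (6.2.1), $\log\log k\le17L\log L$. For large $L$ this gives
$$L\ge\frac{\log\log k}{17\log\log\log k}.$$
Hence $\tau_c\ge\gamma'k\log k\log\log k/\log\log\log k$ for an absolute $\gamma'>0$. By Theorem 1.1.1, every constant depth tree within Lipschitz distance $\log c$ omits at least $\tau_c$ points. ∎

## 7. Open problems.

A. Theorems 1.3.1(a) and 1.3.2 differ by a factor of order $\log\log\log k$. What is the exact order of the largest ratio $\tau_c/\nu_c$?

B. Can a polynomial time algorithm reach Lipschitz distance $\delta_k(M)$ by removing $O(k\log k)$ points? By Theorem 1.3.2 its analysis would need a stronger lower bound than $\operatorname{dsq}_k$.

C. Can the factor 2 in Theorem 1.3.1(c) be lowered?
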